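# Federated Bandit Convex Optimization with Distribution Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what $M$ machines gain from $R$ rounds of communication in bandit convex optimization with two-point feedback. Each machine has its own loss distribution, and an adaptive adversary may replace these distributions, without warning, at $S-1$ of the communication times. For Lipschitz convex losses in dimension $d$ and $K$ steps per round, the min-max average regret is, up to logarithms and the trivial bound,

$$\sqrt{\frac{d}{MKR}}+\min\left\{\frac1{\sqrt R},\ \frac{\sqrt S}{R}\Big(\frac dK\Big)^{1/4},\ \frac{\sqrt S}{R}\Big(\frac dK\Big)^{1/2}\right\}.$$

The upper bound holds once $K$ is polylogarithmic. It needs no smoothness, no bound on heterogeneity and no knowledge of $S$. The lower bound holds when $\min\{K,d\}$ exceeds $S^2$, or $d$ exceeds $R^2$, by a logarithmic factor. In particular, $SM$ rounds suffice for a linear speed-up, whatever the horizon and dimension. The case $S=1$ settles the stochastic federated regret problems of Patel et al. (2023) for two-point feedback. The case $S=R$ is already as hard as a fully adaptive adversary.

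## 1 Introduction

Suppose $M$ machines act in parallel for $T=KR$ steps and communicate after every $K$ steps. At step $t$, machine $m$ plays two points and learns only the values of a convex loss $f_t^m$ at these points. Together the machines want to control

$$\mathrm{Reg}=\frac1{2MT}\sum_{t,m}\sum_{j\in[2]} f_t^m(x_t^{m,j})-\min_{\|x\|\le B}\frac1{MT}\sum_{t,m}f_t^m(x).\tag{1}$$

Patel, Wang, Saha and Srebro (2023) introduced this problem to model services that learn while deployed, on data that differ across users and change over time. For $G$-Lipschitz losses and $K>1$, they bounded the regret of their algorithm FedOSGD by

$$O\Big(GB\sqrt{d/(MKR)}+GB\,d^{1/4}/\sqrt R\Big).$$

This gives a linear speed-up only if $d\gtrsim K^2M^2$. They asked for lower bounds under intermittent communication, and for structure that reduces the need to communicate. They also placed the problem in a hierarchy running from stochastic to adaptive adversaries.

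We measure an adversary by how often it changes the machines' distributions, and show that this number decides the value of collaboration. Define

$$\Psi_S:=\min\left\{1,\ \sqrt{\frac{d}{MKR}}+\min\left\{\frac1{\sqrt R},\ \frac{\sqrt S}{R}\Big(\frac dK\Big)^{1/4},\ \frac{\sqrt S}{R}\Big(\frac dK\Big)^{1/2}\right\}\right\}.$$

**Our Contributions.**

- **One algorithm for every number of shifts.** We obtain regret $\tilde O(GB\Psi_S)$ for all $S$ simultaneously (Theorem 4.1). The machines use their local steps to sample from a Gibbs distribution, and the server applies momentum with restarts. This improves polynomially on both learning alone and minibatching.
- **A matching lower bound.** In the range stated in the abstract, every randomized algorithm has regret $\Omega(GB\Psi_S)$ (Theorem 5.1). For $S=1$, the two theorems cover all $M$ and $R$, and all $K$ and $d$ above a polylogarithm.
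- **The price of a shift.** When $K\ge d$, the optimal cumulative regret per machine is $\tilde\Theta\big(GB\sqrt{d(T/M+SK)}\big)$. The effective number of collaborators is therefore $\min\{M,R/S\}$.
- **Heterogeneity is free.** The upper bound allows unrelated distributions on different machines. The lower bound uses identical ones.

## 2 Problem Setting

**Notation.** Norms are Euclidean, and $\lesssim$ hides numerical constants. We write

$$\omega=\sqrt{d/K},\qquad \ell=C\log(2dMKR).$$

The numerical constant $C$ is chosen last and is large compared with all other constants. In algorithms and proofs we rescale so that $G=B=1$.

**Function Class.** Losses are convex, differentiable and $G$-Lipschitz on $\mathbb R^d$.

**Adversary Model.** At the start of round $r$, the adversary sees all past queries and losses and picks distributions $\mathcal D_r^1,\dots,\mathcal D_r^M$. The losses of that round are drawn independently, with $f_t^m\sim\mathcal D_r^m$. We write $F_r^m$ for the mean loss.

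A *shift* is a round $r\ge2$ in which any distribution differs from that of round $r-1$. Shifts are not announced and may be arbitrarily large. For $1\le S\le R$, the class $\mathcal P_S$ consists of the adversaries that make at most $S-1$ shifts.

**Algorithm Class.** We use the class $\mathcal A^{0,2}_{IC}$ of Patel et al. (2023). A machine's queries may depend on its own past observations, on all machines' observations from earlier rounds, and on random bits. As in that work, any point of $\mathbb R^d$ may be played. Queries have finite expected norm, so that the expected regret is defined.

**Min-Max Regret.** We study $\mathcal R_S=\inf_{A}\sup_{P\in\mathcal P_S}\mathbb E[\mathrm{Reg}]$.

## 3 Related Problem Settings and Baselines

**The hierarchy.** The class $\mathcal P_1$ gives problem (P7) of Patel et al. (2023). Their problem (P8) is its pseudo-regret version. Our upper bound controls (1), and our lower bounds use a comparator fixed in advance, so the results apply to both.

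**Two baselines.** For a uniform unit vector $e$, consider the estimator $\frac d{2\delta}(f(x+\delta e)-f(x-\delta e))e$. It has second moment $O(d)$, and it is unbiased for the gradient of a convex 1-Lipschitz function within $\delta$ of $f$ (Shamir, 2017; see also Duchi et al., 2015). Projected gradient descent can use it in two ways.

- The *non-collaborative* baseline runs separately on each machine. Its regret is $O(\omega/\sqrt R)$.
- The *minibatch* baseline takes one step per round along the average of $MK$ estimators. That average has second moment $O(1+\omega^2/M)$, so the regret is $O(1/\sqrt R+\omega/\sqrt{MR})$.

Both guarantees hold against fully adaptive adversaries.

**Other rates.** For smooth optimization with stochastic gradients in very high dimension, the better of the analogous accelerated baselines is optimal up to logarithms (Woodworth et al., 2021). Randomized smoothing gives a final-error term $d^{1/4}/R$ for a fixed nonsmooth objective, and this term does not improve with $K$ (Duchi et al., 2012). Sahu et al. (2026) bound federated regret under changing distributions, for smooth losses and gradient feedback. Distributed multi-armed and linear bandits are studied by Wang et al. (2020) in the stochastic case. Qiu et al. (2026) study adversarial bandits on gossip networks.

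**Sources of the techniques.** The upper bound uses the following known ideas:

- local entropy (Chaudhari et al., 2017);
- averages of Moreau envelopes (Dinh et al., 2020), which Novoselov et al. (2026) accelerate under interpolation;
- acceleration with decreasing smoothing (Tran-Dinh et al., 2018);
- adaptive restarts (O'Donoghue and Candès, 2015);
- dual averaging (Nesterov, 2009).

Our sampler is a variant of that of Gopi et al. (2022), which builds on Lee et al. (2021). We add a bound on the loss it incurs while running. The lower bound adapts the chain of Nemirovski (1994) and the wall of Bubeck et al. (2019).

## 4 Local Sampling Beats Both Baselines

Fix a machine with mean loss $F$, a noise level $\sigma$, and $\kappa=\sigma/\sqrt d$. The Moreau envelope and the local entropy at scale $\beta$ are

$$\mathcal M(y,\beta)=\min_x\Big\{F(x)+\frac{\|x-y\|^2}{2\beta}\Big\},$$

$$\Phi(y,\beta)=\min_\nu\Big\{\mathbb E_{P\sim\nu}F(y-\beta P)+\beta\kappa^2\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,\kappa^2I)\big)\Big\}.\tag{2}$$

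Let $\pi$ be the minimizer in (2). Its mean is $\nabla_y\Phi(y,\beta)$. The routine $\mathrm{Sample}(y,\beta,\sigma)$ of Lemma B.2 draws from $\pi$ to high accuracy with $\tilde O(d/\sigma^2)$ queries. One round of local steps thus yields an essentially unbiased gradient of a *smooth* convex function, which the server can accelerate.

Set

$$\sigma=\ell^2\omega,\qquad b=b_\sigma:=\ell^2\min\{\sigma^2,\sigma\},\qquad V=R\sigma^2/M,\qquad D_r^2=\ell^3\big(b+r\sigma^2/M\big).$$

Let $I\ge0$ be the least integer with $2^I\sigma\ge1$. The server divides the rounds into epochs, and rounds are numbered from 1 within each epoch.

> **Algorithm 1: FedGibbs (server).** If $d\ge MT$, always play $0$. Otherwise, for epochs $j=1,2,\dots$:
>
> 1. If $jb>R$, switch to the minibatch baseline for all remaining rounds.
> 2. Set $\eta=\eta_j=(jb+V)^{-1/2}$ and $u=u_j=-(\eta_j/\ell)\sum_{i<j}s^{(i)}$. Set $z_0=w_0=u$ and $s_0=0$.
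> 3. For $r=1,2,\dots$:
>    - Set $\gamma_r=16/(r+15)$, $\beta_r=128\eta\gamma_r$ and $y_r=(1-\gamma_r)w_{r-1}+\gamma_rz_{r-1}$.
>    - Run Algorithm 2 on every machine. Set $\hat g_r=\frac1M\sum_m\hat g_r^m$ and $a_r^2=\frac1M\sum_m(a_r^m)^2$.
>    - Set $s_r=s_{r-1}+\hat g_r$, $z_r=u-\eta s_r$ and $w_r=(1-\gamma_r)w_{r-1}+\gamma_rz_r$.
>    - **Restart rule.** If $\|s_r\|\ge D_r$, or $a_r\ge D_r$, or any machine raised an alarm, set $s^{(j)}=s_r$ and end the epoch.

> **Algorithm 2: machine $m$ in round $r$ of an epoch.**
>
> 1. If $r\ge2$, set $A_r^m=2a_{r-1}^m+D_{r-1}$ and run tests $i=I,I-1,\dots,1$. Test $i$ calls $\mathrm{Sample}(y_r,\beta_r,2^i\sigma)$. If the output has norm above $A_r^m+\ell2^i\sigma$, raise an alarm and stop testing.
> 2. Set $\beta_r^m=\beta_1$ after an alarm, and $\beta_r^m=\beta_r$ otherwise.
> 3. Spend the rest of the round on $\hat g_r^m\leftarrow\mathrm{Sample}(y_r,\beta_r^m,\sigma)$.
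> 4. Report $\hat g_r^m$, the number $a_r^m=\min\{1,\|\hat g_r^m\|\}$, and any alarm.

The server does not try to locate shifts. It restarts whenever the accumulated gradient is significant, which caps the cost of every epoch. The main step of the analysis shows that a completed epoch without a shift has *negative* cost. Unnecessary restarts therefore pay for themselves.

The local tests handle large shifts. A machine that suddenly sees a large gradient moves to the widest scale without waiting for the server.

**Theorem 4.1 (Regret of FedGibbs).** *Suppose $K\ge\ell^4$. For every $S\in[R]$ and every adversary in $\mathcal P_S$, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Reg}]\lesssim \ell^7\,GB\,\Psi_S .$$

The proof is in Appendix B.

**Implications of Theorem 4.1.** Up to logarithms, the centralized rate $GB\sqrt{d/(MT)}$ is attained whenever

$$R\ge SM\min\{1,\sqrt{K/d}\}\qquad\text{or}\qquad d\ge MK.\tag{3}$$

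For $K\ge d$, neither baseline's guarantee is better than that of learning alone. FedGibbs improves on both by a factor $\sqrt{\min\{M,R/S\}}$.

## 5 No Algorithm Does Better

**Theorem 5.1 (Lower Bound).** *Suppose $\min\{K,d\}\ge\ell S^2$ or $d\ge\ell R^2$. Then*

$$\mathcal R_S\gtrsim GB\,\Psi_S.$$

*The bound holds even for oblivious adversaries that give all machines the same distribution.*

The proof is in Appendix A.

**Corollary 5.2 (Min-Max Regret).** *Under the conditions of both theorems,*

$$GB\Psi_S\lesssim\mathcal R_S\lesssim\ell^7GB\Psi_S.$$

*In particular, (P7) and (P8) have min-max regret $\tilde\Theta(GB\Psi_1)$ whenever $K\ge\ell^4$ and $d\ge\ell$.*

**Implications of Theorem 5.1.** In its range, and for $d\le MT$, condition (3) is also necessary for a linear speed-up, up to logarithms. At $S=R$ the lower bound matches the better baseline. An adversary that shifts once per round is then as harmful as one that adapts at every step.

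## 6 Conclusion and Future Work

With two-point feedback, the benefit of collaboration is governed by the number of rounds per distribution shift. Differences between machines do not affect the min-max rate. Three questions remain.

1. Our shifts occur at communication times. Does Theorem 4.1 extend to shifts in the middle of a round?
2. What is the rate when both $S^2\gg\min\{K,d\}$ and $R^2\gg d$? Theorem 4.1 still holds there, but Theorem 5.1 does not apply.
3. Can plain local SGD replace the sampler, with fewer logarithmic factors?

## A Proof of Theorem 5.1

We draw an instance at random and bound the expected pseudo-regret. Some fixed instance is then at least as hard. An event is *negligible* if its probability is at most $(2dMKR)^{O(1)}e^{-\Omega(\ell)}$.

### A.1 Hidden directions

Let $N\le R$ satisfy $d\ge\ell N^2$. For $r\in[N]$, draw $\bar v_r\sim\mathcal N(0,\Pi_{r-1}/d)$, where $\Pi_r$ projects onto the orthogonal complement of $\bar v_1,\dots,\bar v_r$. Put

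$$v_r=\frac{\bar v_r}{\|\bar v_r\|},\qquad x^\star=-\frac1{\sqrt N}\sum_{r\le N}v_r,\qquad\theta=\frac1{80N},\qquad\chi=\frac1{10\sqrt N}.$$

Outside a negligible event, every $\|\bar v_r\|$ lies in $[0.9,1.1]$. On that negligible event the adversary uses zero losses.

For $J\subseteq[N]$, define the wall

$$W_J(x)=\max\Big\{\langle w,x\rangle+\chi\sqrt{1-\|w\|^2}\ :\ \|w\|\le1,\ |\langle w,v_j\rangle|\le\theta\ \ \forall j\in J\Big\}.$$

It is nonnegative, convex and 1-Lipschitz. It is differentiable because the maximizer is unique. By rotation invariance, it is a function of $\|x\|$ and $(\langle v_j,x\rangle)_{j\in J}$.

Call a query $x$ in round $r$ *blind* if $|\langle v_j,x\rangle|\le\theta\|\Pi_rx\|$ for all $j>r$.

**Lemma A.1.** *Let $x$ be blind in round $r$. Let $k\in\{r-1,r\}$ and $J=[k]\cup\{r+1,\dots,N\}$. Then $W_J(x)=W_{[k]}(x)\ge\|\Pi_kx\|$.*

*Proof.* Let $w$ attain $W_{[k]}(x)$. Then $\Pi_kw$ is a nonnegative multiple of $\Pi_kx$ and has norm at most 1. Since $\|\Pi_rx\|\le\|\Pi_kx\|$, blindness gives $|\langle w,v_j\rangle|\le\theta$ for $j>r$. So $w$ is feasible for $J$. For the inequality, take the unit vector along $\Pi_kx$. ∎

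We compare the real run with a *simulated* run, whose answers in round $r$ depend only on $\bar v_1,\dots,\bar v_r$ and independent noise. Given that run through round $r$, each $v_j$ with $j>r$ is uniform on the unit sphere in the range of $\Pi_r$. Since $\theta^2d\gtrsim\ell$, all simulated queries are blind outside a negligible event. Whenever all simulated answers equal the true ones, the two runs coincide by induction on time.

**Lemma A.2.** *Let $v\sim\mathcal N(0,\Pi/d)$ for a projection $\Pi$, with $d\ge\ell$. A learner adaptively picks unit vectors $e_1,\dots,e_k$. It observes each $\langle e_i,v\rangle$ with independent Gaussian noise of variance $1/(16d\lambda^2)$, and then picks a vector $q$. If $\lambda^2k\le d/1024$, then $|\langle v,q\rangle|\le\|q\|/2$ outside a negligible event.*

*Proof.* The posterior is $\mathcal N(\mu,\Sigma)$ with $\Sigma\preceq I/d$. Each observation lowers the trace by at most $16\lambda^2/d$, so $\operatorname{tr}\Sigma\ge\operatorname{tr}\Pi/d-1/64$.

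Given the data, $\|v\|^2$ has mean $\|\mu\|^2+\operatorname{tr}\Sigma$ and variance at most $(4\|\mu\|^2+2)/d$. If $\|\mu\|\ge1/4$, Chebyshev's inequality gives $\|v\|^2\ge\operatorname{tr}\Pi/d+1/32$ with conditional probability at least $1/2$. That event has prior probability $e^{-\Omega(d)}$, so $\|\mu\|\ge1/4$ is negligible.

Finally, $\langle v-\mu,q\rangle$ is conditionally a centered Gaussian with variance at most $\|q\|^2/d$. ∎

The next two constructions use losses $f(x)=F(x)+\langle z,x\rangle$. Here $z\sim\mathcal N(0,I/(16d))$ is fresh at each step, and is replaced by $0$ in the negligible event $\|z\|>1/2$. Simulated runs omit this replacement and the condition on $\|\bar v_r\|$.

If $F$ is $\lambda\langle v,\cdot\rangle$ plus a known function, a two-point answer is determined by two observations of the kind in Lemma A.2. They are taken along an orthonormal basis of a plane containing the two queries.

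### A.2 The statistical term and the first round

Take $N=1$ and, in every round,

$$F(x)=\lambda\big(\langle\bar v_1,x\rangle+2\sqrt{1+\|x\|^2}\big).$$

The global minimum is $\lambda\sqrt{4-\|\bar v_1\|^2}\le1.8\lambda$, and it is attained in the unit ball. Any $x$ with $|\langle\bar v_1,x\rangle|\le\|x\|/2$ has $F(x)\ge\lambda\sqrt{3.75}\ge1.9\lambda$.

With $\lambda=\frac1{50}\min\{1,\sqrt{d/(MT)}\}$, Lemma A.2 applies to every query, even if all observations are pooled. With $\lambda=\frac1{50}\min\{1,\omega\}$, it applies to every query of the first round, one machine at a time. Hence

$$\mathcal R_1\gtrsim\min\{1,\sqrt{d/(MT)}\}\qquad\text{and}\qquad\mathcal R_1\gtrsim\min\{1,\omega\}/R.\tag{4}$$

### A.3 One hidden direction per shift

Let $S\ge2$, $N=S-1$ and $\lambda=\frac1{50}\min\{1,\omega\}$. Either hypothesis of the theorem gives $d\ge\ell N^2$.

Fix a nonnegative, convex, differentiable, 2-Lipschitz function $H$ that vanishes on the unit ball and satisfies $H(x)\ge2\|x\|-3$. A Huber function of $(\|x\|-1)_+$ works. In round $r\le N$ use

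$$F_r(x)=\lambda\Big(\langle\bar v_r,x\rangle+\tfrac12W_{[N]\setminus\{r\}}(x)+H(x)\Big),$$

and afterwards use zero losses. We have $F_r\ge-2\lambda$ everywhere, and

$$F_r(x^\star)\le\lambda\Big(-\frac{0.9}{\sqrt N}+\frac12\Big(\frac1{\sqrt N}+\theta\sqrt N+\chi\Big)\Big)\le-\frac{0.3\lambda}{\sqrt N}.$$

The simulated run replaces the wall by $W_{[r-1]}$. Condition on the earlier rounds and directions. The simulated answers are then linear in $\bar v_r$, up to a known function. Apply Lemma A.2 to each machine. Outside a negligible event, all queries of round $r$ satisfy

$$\langle\bar v_r,x\rangle=\langle\bar v_r,\Pi_{r-1}x\rangle\ge-\|\Pi_{r-1}x\|/2.$$

By Lemma A.1, the runs then coincide and $F_r(x)\ge0$ at every query. The negligible event contributes at least $-0.1\lambda/\sqrt N$ per query in expectation. Summing over $N$ rounds, and using (4) for $S=1$, we get

$$\mathcal R_S\gtrsim\min\{1,\omega\}\sqrt S/R.\tag{5}$$

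### A.4 A chain of hidden directions per shift

Suppose $\omega\ge320$. Set

$$n=\min\{R,\lfloor\omega/320\rfloor\},\qquad N=\min\{R,Sn\},\qquad\varepsilon=\frac1{3\sqrt N},\qquad\Delta=\frac\varepsilon n.$$

Since $N^2\le\min\{R^2,S^2d/K\}$, we again have $d\ge\ell N^2$. Split $[N]$ into at most $S$ consecutive phases of length at most $n$. Let $\iota(j)\in[n]$ be the position of $j$ in its phase.

Define $\operatorname{smax}(a)=\mathbb E\max_i(a_i+e_i)$, with $e_i$ independent and uniform on $[-\Delta/4,\Delta/4]$. This function is convex and differentiable, and its gradient lies in the simplex. It is at least $\max_ia_i$. An argument lying at least $\Delta/2$ below another can be deleted without changing its value.

In round $r\le N$, every machine receives the deterministic loss

$$F_r(x)=\operatorname{smax}\Big(-2\varepsilon,\ \ W_{[N]}(x)-4\varepsilon,\ \ \big(\langle v_j,x\rangle-\iota(j)\Delta\big)_{j\text{ in the phase of }r}\Big).$$

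After round $N$ the loss stays fixed. At $x^\star$, every argument but the first is at most $-3\varepsilon$. So $F_r(x^\star)=-2\varepsilon=\min F_r$, and no query has negative regret.

The simulated run uses $W_{[r]}$ and deletes the arguments with $j>r$. Given the earlier rounds and directions, a machine then learns about $v_r$ only through $2K$ exact inner products. By rotation invariance, the projection of $v_r$ onto the span of these adaptive directions is stochastically no longer than its projection onto a fixed $2K$-dimensional subspace.

By concentration on the sphere, this length is at most $2/\omega+1/(160n)\le1/(80n)$ outside a negligible event. Thus every query $x$ is blind and, with $q=\Pi_{r-1}x$, satisfies

$$|\langle v_j,x\rangle|\le\frac{\|q\|}{80n}\quad(j\ge r),\qquad W_{[N]}(x)=W_{[r]}(x)\ge\|\Pi_rx\|\ge\frac{\|q\|}2.$$

There are two cases.

- If $\|q\|\ge20\varepsilon$, the wall argument is at least $\|q\|/4$. It is nonnegative and exceeds each argument $j>r$ by at least $\Delta$.
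- If $\|q\|<20\varepsilon$, then $|\langle v_j,x\rangle|\le\Delta/4$ for $j\ge r$. Argument $r$ is at least $-5\varepsilon/4$ and exceeds each argument $j>r$ by at least $\Delta/2$.

In both cases the simulated answer is correct, and $F_r(x)-F_r(x^\star)\ge3\varepsilon/4$. Therefore

$$\mathcal R_S\gtrsim N\varepsilon/R\gtrsim\min\{1/\sqrt R,\ \sqrt{S\omega}/R\}.\tag{6}$$

The theorem follows from (4) and (5) when $\omega<320$, and from (4) and (6) otherwise. ∎

## B Proof of Theorem 4.1

The algorithm uses only differences of loss values, so we may assume $f_t^m(0)=0$. If $d\ge MT$, playing $0$ has regret at most $1=\Psi_S$. Assume from now on that $d<MT$.

Write $p(y,\beta)=\nabla_y\mathcal M(y,\beta)$, so that the proximal point is $y-\beta p(y,\beta)$. We use these standard facts:

- $\|p\|\le1$, and $p(\cdot,\beta)$ is $1/\beta$-Lipschitz.
- $\beta\|p(y,\beta)\|$ is nondecreasing in $\beta$.
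- For $\beta'\ge\beta$, linearizing $F$ at the proximal point gives

$$\mathcal M(y,\beta)-\mathcal M(y,\beta')\le\beta'\|p(y,\beta)\|^2/2.\tag{7}$$

The next two lemmas hold for any noise level $\sigma\in[K^{-1/2},2\sqrt d]$. This range contains all the levels used by Algorithm 2. They are proved in Appendices D and E.

**Lemma B.1 (Local Entropy).** *Let $\beta>0$, $p=p(y,\beta)$, $g=\nabla_y\Phi(y,\beta)$, $h=-\partial_\beta\Phi(y,\beta)$ and $P\sim\pi$.*

1. *$\Phi$ is jointly convex on $\mathbb R^d\times[0,\infty)$, with $\Phi(\cdot,0)=F$. The function $\Phi(\cdot,\beta)$ is $1/\beta$-smooth.*
2. *$\mathbb EP=g$, $\mathbb E\|P-p\|^2\le\sigma^2$ and $\|g-p\|^2\le b_\sigma$. Every 1-Lipschitz function of $P$ is sub-Gaussian about its mean with variance proxy $\kappa^2$.*
3. *$\mathcal M(y,\beta)\le\Phi(y,\beta)\le\mathcal M(y,\beta)+\beta b_\sigma$.*
4. *$\Phi(y,2\beta)\le\Phi(y,\beta)-\beta\|p\|^2/4+2\beta b_\sigma$, and $\|p\|^2/4-2b_\sigma\le h\le\|p\|^2+b_\sigma$.*

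In particular, for all $x$ and all $\beta'\ge0$,

$$\Phi(y,\beta)-\Phi(x,\beta')\le\langle g,y-x\rangle+h(\beta'-\beta).\tag{8}$$

**Lemma B.2 (Sampler).** *There is a routine $\mathrm{Sample}(y,\beta,\sigma)$ that uses a fixed number of steps, at most $\ell^4d/(2\sigma^2)$, and can be padded to any greater length. It has two properties.*

1. *The expected average of $F$ over its queries is at most $\mathcal M(y,\beta)+O(\beta b_\sigma)$.*
2. *Its output $\hat g$ always has norm at most $1+\ell\sigma$. It can be coupled with $P\sim\pi$ so that, with probability at least $1-e^{-\ell}$, both $\hat g=P$ and $\|\hat g-p(y,\beta)\|\le\ell\sigma$.*

Test $i$ therefore takes at most $4^{-i}K/2$ steps, and at least $K/2$ steps remain for the final call.

**The good event.** Let $p_r^m$ and $g_r^m$ be the gradients of $\mathcal M$ and $\Phi$ for $F_r^m$ at $(y_r,\beta_r^m)$. Put

$$g_r=\frac1M\sum_mg_r^m,\qquad\mu_r^2=\frac1M\sum_m\|p_r^m\|^2.$$

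Let $\xi_r$ be the average of the exact draws coupled to the final calls, minus $g_r$. Given the past and the tests of round $r$, these draws are independent. So $\xi_r$ is conditionally centered and sub-Gaussian, with variance proxy $\sigma^2/(dM)$ in each direction.

Let $\mathcal E$ be the event that all couplings succeed and that, over every window of $n$ consecutive rounds,

$$\Big\|\sum_r\xi_r\Big\|^2\lesssim\frac{\ell n\sigma^2}M,\qquad\Big|\sum_r\langle\xi_r,q_r\rangle\mathbb 1\{\|q_r\|\le4D_n\}\Big|\lesssim\frac{D_n^2}\ell.\tag{9}$$

Here $q_r$ is any of the predictable sequences $g_r$, $(z_{r-1}-u)/\eta$ and $(y_r-u)/\eta$. The sub-Gaussian Azuma inequality, applied coordinatewise for the first bound, shows that $\mathcal E^c$ is negligible. On $\mathcal E$ we have

$$\hat g_r=g_r+\xi_r,\qquad\big|a_r^m-\|p_r^m\|\big|\le\sqrt b,\qquad|a_r-\mu_r|\le\sqrt b,\qquad\|g_r\|\le\mu_r+\sqrt b.\tag{10}$$

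**The loss in one round.** Let $e_r^m$ be the fraction of the round that machine $m$ spends testing, multiplied by $\mathcal M^m(y_r,\beta_r)-\mathcal M^m(y_r,\beta_r^m)$. It is zero unless that machine raises an alarm.

Apply Lemma B.2 to each call, conditionally on the preceding calls. There are at most $\ell$ tests, and $4^{-i}b_{2^i\sigma}\le b$. So the machine's expected average loss is at most the expectation of

$$\mathcal M^m(y_r,\beta_r^m)+e_r^m+O\big((\ell\beta_r+\beta_r^m)b\big).$$

By Lemma B.1 and (8) with $\beta'=0$, simultaneously for all $x$,

$$\mathcal M^m(y_r,\beta_r^m)-F_r^m(x)\le\langle g_r^m,y_r-x\rangle-\beta_r^m\|p_r^m\|^2/4+2\beta_r^mb.$$

Alarms occur only in the last round of an epoch, and $\sum_r\gamma_r\lesssim\ell$. The terms containing $b$ therefore sum to at most $C'\eta\ell^2b$ over an epoch, for a numerical constant $C'$. Define the *cost* of an epoch of length $n$ as

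$$Z=\sum_{r=1}^n\frac1M\sum_m\Big[\langle g_r^m,y_r-u\rangle-\frac{\beta_r^m}4\|p_r^m\|^2+e_r^m\Big]+\frac\eta\ell\|s_n\|^2+C'\eta\ell^2b.$$

**Lemma B.3 (Cost of an Epoch).** *On $\mathcal E$, every epoch has $Z\lesssim\ell\eta D_n^2$. If the epoch is ended by the restart rule and its distributions never change, then $Z\le-\eta D_n^2/8$.*

This lemma is proved in Appendix C.

**Combining everything.** Let $J$ be the number of epochs run before any switch to the baseline. If $J=0$, then $R<b$, and the baseline's guarantee proves the theorem. Assume $J\ge1$.

It remains to bound $\sum_r\langle g_r,u-x\rangle$ over all epochs. Since $\eta_j$ decreases, the standard dual-averaging inequality gives, for $\|x\|\le1$,

$$\sum_{j\le J}\langle s^{(j)},u_j-x\rangle\le\frac\ell{2\eta_J}+\sum_{j\le J}\frac{\eta_j}{2\ell}\|s^{(j)}\|^2,$$

where $s^{(J)}$ is the final running sum. The last sum is covered by the costs $Z_j$.

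Two replacements cost $O(\sqrt V)$ each in the bound for $R\,\mathbb E[\mathrm{Reg}]$.

- *Replacing $g_r$ by $\hat g_r$.* The points $u_j$ are predictable, and $\mathbb E\|\sum_r\xi_r\|\le\sqrt V$. All iterates and reported vectors are polynomially bounded, so coupling failures contribute less than $\sqrt V$.
- *Replacing realized losses by mean losses at the comparator.* Azuma's inequality on a $1/(MT)$-net of the unit ball bounds this cost by $O(R\sqrt{d\ell/(MT)})$.

Including the baseline after a possible switch, we obtain

$$R\,\mathbb E[\mathrm{Reg}]\le\mathbb E\Big[\frac\ell{2\eta_J}+\sum_{j\le J}Z_j+O(\sqrt R)\,\mathbb 1\{\text{switch}\}\Big]+O(\sqrt V).\tag{11}$$

The bracket is polynomially bounded, so it suffices to bound it on $\mathcal E$.

A switch implies $R<(J+1)b\le2/\eta_J^2$. Moreover,

$$1/\eta_J=\eta_J(Jb+V)\le\sum_{j\le J}\eta_jb+\sqrt V.\tag{12}$$

Call an epoch *bad* if it is the last one or if its distributions change. There are at most $\min\{S,J\}$ bad epochs. With $n_j$ the length of epoch $j$, Lemma B.3 gives

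$$\sum_jZ_j\le-\frac{\ell^3}8\sum_j\eta_jb+O(\ell^4)\sum_{j\text{ bad}}\eta_j\Big(b+\frac{n_j\sigma^2}M\Big).$$

By (12), the negative term absorbs the other two terms of the bracket in (11), up to $O(\ell\sqrt V)$.

Finally, $\eta_jb\le\sqrt{b/j}$, $\eta_j\le1/\sqrt V$ and $Jb\le R$. Hence

$$R\,\mathbb E[\mathrm{Reg}]\lesssim\ell^4\Big(\min\{\sqrt{Sb},\sqrt R\}+\sqrt V\Big).$$

Substituting $\sqrt b\le\ell^3\min\{\omega,\sqrt\omega\}$ and $\sqrt V=\ell^2\omega\sqrt{R/M}$ completes the proof. ∎

## C Proof of Lemma B.3

Translate so that $u=0$, and write $D=D_n$. Call a quantity *small* if it is $O(\eta D^2/\ell)$. Both $\eta\ell^2b$ and $\eta\sum_r\|\xi_r\|^2$ are small.

**Epochs of one round.** Here $y_1=0$ and there are no tests. By (9) and (10), $\|s_1\|\le\mu_1+D/2$. Therefore $Z\le-30\eta\mu_1^2+\text{small}$. If the restart rule applies, then $\mu_1\ge D/2$. Both claims follow.

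From now on let $n\ge2$. For $r<n$ the rule did not apply, so $\|s_r\|<D_r$ and $a_r<D_r$. Thus $z_{r-1}$, $w_{r-1}$ and $y_r$ have norm at most $\eta D_{r-1}$ for $r\le n$. Since $w_r=y_r-\eta\gamma_r\hat g_r$, we also have

$$\|y_r-y_{r-1}\|\le\gamma_r\|z_{r-1}-w_{r-1}\|+\eta\gamma_{r-1}\|\hat g_{r-1}\|\le6\gamma_r\eta D_{r-1}.\tag{13}$$

**Arbitrary epochs.** Summation by parts and (13) give

$$\sum_{r<n}\langle\hat g_r,y_r\rangle=\langle s_{n-1},y_{n-1}\rangle-\sum_{r<n-1}\langle s_r,y_{r+1}-y_r\rangle\lesssim\ell\eta D^2.$$

By (9), the same bound holds with $g_r$ in place of $\hat g_r$.

For round $n$, note that $\|s_n\|^2\le O(D^2)+\frac3M\sum_m\|g_n^m\|^2$ and $\frac1M\sum_m(A_n^m)^2\lesssim D^2$. Also $A_n^m\ge D_{n-1}\gtrsim D$. It therefore suffices to prove, for each machine and with $A=A_n^m$,

$$\eta D\|g_n^m\|+\frac{3\eta}\ell\|g_n^m\|^2-\frac{\beta_n^m}4\|p_n^m\|^2+e_n^m\lesssim\eta A^2.\tag{14}$$

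Suppose the machine raises no alarm. If $I\ge1$, it passed test 1, so $\|p_n^m\|\le A+4\ell\sigma=A+4\sqrt b$. If $I=0$, then $\|p_n^m\|\le1\le\sqrt b$. In both cases $\|g_n^m\|\lesssim A$, and (14) holds.

Suppose it raises an alarm at test $i$. Then $\beta_n^m=128\eta$ and $\|g_n^m\|\le\|p_n^m\|+\sqrt b$, so the first three terms of (14) sum to at most $O(\eta D^2)$. Either the machine passed test $i+1$, or $i=I$ and $2^i\sigma\ge1$. In both cases

$$\|p^m(y_n,\beta_n)\|\le A+4\ell2^i\sigma.$$

The tests took at most a fraction $4^{-i}$ of the round. By (7), $e_n^m\lesssim\eta(A^2+b)$. This proves (14) and the first claim.

**Completed epochs without a shift.** For $2\le r\le n$, the facts about $p$, together with (10) and (13), give

$$\|p^m(y_r,\beta_r)\|\le2\|p_{r-1}^m\|+\frac{\|y_r-y_{r-1}\|}{\beta_r}\le2a_{r-1}^m+2\sqrt b+\frac{6D_{r-1}}{128}\le A_r^m.$$

So no alarm is raised. It follows that $\mu_r\le3D$ and $\|g_r\|\le4D$ for all $r\le n$, and that $\eta\|s_n\|^2/\ell$ is small. Hence

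$$Z\le Q-\Gamma/4+\text{small},\qquad Q:=\sum_{r\le n}\langle g_r,y_r\rangle,\qquad\Gamma:=\sum_{r\le n}\beta_r\mu_r^2.$$

Let $\Phi$ now denote the average of the machines' local entropies. Put $\phi_r=\Phi(y_r,\beta_r)$ and $h_r=-\partial_\beta\Phi(y_r,\beta_r)$. By Lemma B.1, $|h_r|\le\mu_r^2+2b$. The definition of $y_r$ gives

$$Q=\sum_r\langle g_r,z_{r-1}\rangle+\frac1{16}\sum_r(r-1)\langle g_r,w_{r-1}-y_r\rangle.\tag{15}$$

*The first sum.* Expanding $\|s_n\|^2$ shows that

$$\sum_r\langle\hat g_r,z_{r-1}\rangle=-\frac\eta2\|s_n\|^2+\frac\eta2\sum_r\|\hat g_r\|^2.$$

Substitute $\hat g_r=g_r+\xi_r$ and use (9) to obtain

$$\sum_r\langle g_r,z_{r-1}\rangle\le-\frac\eta2\|s_n\|^2+\frac\eta2\sum_r\|g_r\|^2+\text{small}.\tag{16}$$

*The second sum.* Smoothness and $\eta\gamma_r\le\beta_r$ give

$$\Phi(w_r,\beta_r)\le\phi_r-\frac{\eta\gamma_r}2\big(\|g_r\|^2-\|\xi_r\|^2\big).$$

By (8), for $r\ge2$,

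$$\langle g_r,w_{r-1}-y_r\rangle\le\Phi(w_{r-1},\beta_{r-1})-\phi_r+h_r(\beta_{r-1}-\beta_r).$$

We have $(r-1)(\beta_{r-1}-\beta_r)\le\beta_r$ and $1-\gamma_r\le r\gamma_r/16\le1$. After summation by parts, the second term of (15) is at most

$$\frac1{16}\sum_{r\le n}(\phi_r-\phi_n)+\frac\Gamma{16}-\frac\eta2\sum_{r<n}(1-\gamma_r)\|g_r\|^2+\text{small}.\tag{17}$$

*Closing the inequality.* Apply (8) at each $(y_r,\beta_r)$, with comparator $(y_n,2\beta_n)$. Note that $|2\beta_n-\beta_r|\le\beta_r$. Then apply Lemma B.1(4) at $(y_n,\beta_n)$, and use $128\eta\le n\beta_n\le2048\eta$. Since $\|y_n\|\le\eta D$, this gives

$$\sum_{r\le n}(\phi_r-\phi_n)\le Q+\eta D\|s_n\|+\Gamma-32\eta\mu_n^2+\text{small}.\tag{18}$$

Combine (15)–(18), using

$$\|g_r\|^2\le2\mu_r^2+2b,\qquad \frac{D\|s_n\|}{16}\le\frac{\|s_n\|^2}4+\frac{D^2}{256}.$$

The result is

$$\frac{15}{16}Q\le-\frac\eta4\|s_n\|^2-\eta\mu_n^2+\frac{\eta D^2}{256}+\frac{17}{128}\Gamma+\text{small}.$$

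The restart rule applied without an alarm, so $\|s_n\|\ge D$ or $\mu_n\ge D/2$. In either case,

$$Q\le-\eta D^2/4+\Gamma/4+\text{small}.$$

Since $\ell$ exceeds a large constant, $Z\le-\eta D^2/8$. ∎

## D Proof of Lemma B.1

**Part 1.** Let $(y,\beta)=(1-t)(y_0,\beta_0)+t(y_1,\beta_1)$. The case $\beta=0$ is convexity of $F$, so assume $\beta>0$. Couple minimizers $P_0,P_1$ of (2) optimally for the 2-Wasserstein distance, using a Gaussian when $\beta_i=0$. Set

$$P=\big((1-t)\beta_0P_0+t\beta_1P_1\big)/\beta.$$

Then $y-\beta P=(1-t)(y_0-\beta_0P_0)+t(y_1-\beta_1P_1)$. Relative entropy to a Gaussian is convex along Wasserstein geodesics (McCann, 1997). Hence

$$\beta\,\mathrm{KL}(P)\le(1-t)\beta_0\mathrm{KL}(P_0)+t\beta_1\mathrm{KL}(P_1).$$

Together with convexity of $F$, this proves joint convexity.

Put $\tau=\beta\kappa^2$. By the Gibbs variational formula, up to a smooth function of $\beta$ alone,

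$$\Phi(y,\beta)=-\tau\log\int\exp\Big(-\frac1\tau\Big[F(x)+\frac{\|x-y\|^2}{2\beta}\Big]\Big)dx.$$

The integrand is proportional to the density of $y-\beta P$ under $\pi$. So $\Phi$ is differentiable for $\beta>0$, and $g=\mathbb EP$. The formula also shows that $\Phi(y,\beta)-\|y\|^2/(2\beta)$ is concave in $y$, which gives smoothness.

**Part 2.** The density of $\pi$ is proportional to $e^{-L}$, where $L$ is $\kappa^{-2}$-strongly convex and minimized at $p$. Integration by parts gives $\mathbb E\langle\nabla L(P),P-p\rangle=d$, so $\mathbb E\|P-p\|^2\le\sigma^2$.

Both envelopes are 1-Lipschitz in $y$. Thus $\|g-p\|^2\le\min\{\sigma^2,4\}\le b_\sigma$. The sub-Gaussian property is the standard concentration inequality for strongly log-concave measures (Ledoux, 2001).

**Part 3.** The lower bound follows from Jensen's inequality and $\kappa^2\mathrm{KL}\ge\|\mathbb E_\nu P\|^2/2$.

For the upper bound, take $\nu=\mathcal N(p,a^2\kappa^2I)$ with $a=\min\{1,\sigma\}$. Its value in (2) is at most

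$$\mathcal M(y,\beta)+\beta\big(a\sigma+\sigma^2\log(1/a)\big)\le\mathcal M(y,\beta)+\beta b_\sigma.$$

**Part 4.** Evaluating at the proximal point for $\beta$ gives

$$\mathcal M(y,2\beta)\le\mathcal M(y,\beta)-\beta\|p\|^2/4,\qquad\mathcal M(y,\beta/2)\le\mathcal M(y,\beta)+\beta\|p\|^2/2.$$

Convexity in $\beta$ gives

$$\Phi(y,\beta)-\Phi(y,2\beta)\le\beta h\le2\big(\Phi(y,\beta/2)-\Phi(y,\beta)\big).$$

Part 3 now yields all three inequalities. ∎

## E Proof of Lemma B.2

Let $U(x)=F(x)+\|x-y\|^2/(2\beta)$, and let $\bar x$ be its minimizer. For a large numerical constant $C_1$, set

$$\tau=\beta\kappa^2,\qquad\rho=\frac{\kappa^2}{C_1\ell}\le1,\qquad\delta=\rho\beta\tau,\qquad n=\Big\lceil\frac{C_1\ell}\rho\Big\rceil,\qquad q=\lceil C_1\ell\rceil.$$

Then $nq\le\ell^4d/(2\sigma^2)$. The target density is proportional to $e^{-U/\tau}$, and it is $1/(\beta\tau)$-strongly log-concave.

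**The ideal chain.** Start at $x_0=y$. In iteration $k\in[n]$, draw $z\sim\mathcal N(x_{k-1},\delta I)$. Then draw $x_k$ with density proportional to

$$\exp\big(-U(x)/\tau-\|x-z\|^2/(2\delta)\big).$$

For an $\alpha$-strongly log-concave target, each such iteration divides the 2-Wasserstein distance to the target by at least $1+\alpha\delta$ (Lee et al., 2021; Chen et al., 2022, Theorem 1). Here $\alpha\delta=\rho$, and the initial distance is at most $\beta(1+\sigma)$.

The last Gaussian step converts this distance into total variation. So the law of $x_n$ is within

$$\beta(1+\sigma)(1+\rho)^{1-n}/\sqrt\delta\le e^{-10\ell}$$

of the target in total variation.

**Its loss.** Integration by parts gives

$$\mathbb E\Big\langle\nabla U(x_k)+\frac{x_k-z}{\rho\beta},\,x_k-\bar x\Big\rangle=\tau d.$$

Use strong convexity of $U$ and the identity $\mathbb E\|z-\bar x\|^2=\mathbb E\|x_{k-1}-\bar x\|^2+\delta d$. We get

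$$\mathbb E\Big[U(x_k)-U(\bar x)+\frac{\|x_k-\bar x\|^2}{2\beta}\Big]\le\frac32\beta\sigma^2+\frac{\mathbb E\|x_{k-1}-\bar x\|^2-\mathbb E\|x_k-\bar x\|^2}{2\rho\beta}.$$

Average over $k$. Since $n\rho\ge2$, the right side averages to at most $\frac32\beta\sigma^2+\|y-\bar x\|^2/(4\beta)$. We bound the left side from below in two ways.

- It is at least $\mathbb EF(x_k)-\mathcal M(y,\beta)+\|y-\bar x\|^2/(4\beta)$. So the average of $\mathbb EF(x_k)$ is at most $\mathcal M(y,\beta)+\frac32\beta\sigma^2$.
- It is at least $\mathbb E\|x_k-\bar x\|^2/\beta$. Since $\|y-\bar x\|\le\beta$, the average of $\mathbb E\|x_k-\bar x\|^2$ is at most $\beta^2(\frac32\sigma^2+\frac14)$. For $\sigma\ge1$, Lipschitzness then bounds the average of $\mathbb EF(x_k)$ by $\mathcal M(y,\beta)+2\beta\sigma$.

In both regimes the excess is at most $\beta b_\sigma$.

**Implementation with two-point feedback.** Given $z$, the desired density is proportional to $e^{-F/\tau}$ times the Gaussian

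$$\mathcal N\Big(\frac{z+\rho y}{1+\rho},\ \frac\delta{1+\rho}I\Big).$$

Draw a reference point $x^\circ$ from this Gaussian, and repeat the following trial.

1. Draw a proposal $x'$ from the same Gaussian.
2. Query the pair $(x',x^\circ)$ a Poisson(1) number of times.
3. For each answer, flip a coin whose heads probability is $\frac12+(f(x')-f(x^\circ))/\tau$, clipped to $[0,1]$.
4. Accept $x'$ if no coin shows heads.

If $q$ trials or $q$ queries do not suffice, use $x^\circ$ as the next iterate. Spend unused queries at $(x^\circ,x^\circ)$, and any final padding at $(x_n,x_n)$. Output $(y-x_n)/\beta$, projected onto the ball of radius $1+\ell\sigma$.

**Accuracy.** Given $x'$ and $x^\circ$, let $\bar a$ be the mean clipped heads probability, and let $a=\frac12+(F(x')-F(x^\circ))/\tau$. The acceptance probability is $e^{-\bar a}\ge1/e$. Weights $e^{-a}$ would give exactly the desired density.

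For each $f$, Gaussian concentration shows that $(f(x')-f(x^\circ))/\tau$ is centered and sub-Gaussian with variance proxy $2\delta/\tau^2=2/(C_1\ell)$. Hence

$$\mathbb E|\bar a-a|^2\le e^{-\Omega(C_1\ell)},\qquad\mathbb Ee^{2|a|}=O(1).$$

By Cauchy–Schwarz, the total variation error of an iteration is at most $e\,\mathbb E|e^{-\bar a}-e^{-a}|\le e^{-\Omega(C_1\ell)}$.

A trial whose Poisson variable is zero always accepts. The numbers of trials and queries therefore have exponential tails, and the cap is reached with probability $e^{-\Omega(q)}$. For large $C_1$, the implemented and ideal chains can be coupled to agree except with probability $e^{-10\ell}$.

Lemma B.1(2) gives $\Pr(\|P-p\|>\ell\sigma)\le e^{-2\ell}$. This proves the second property.

**Loss of the queries.** The queries of an iteration and its resulting iterate are among $q+1$ draws from one Gaussian. The expected diameter of these draws is

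$$O(\sqrt{\delta d\ell})=O(\beta\kappa\sigma)=O(\beta b_\sigma).$$

The distance of an implemented iterate from $y$ is at most the sum of the norms of all Gaussian increments. Its $L^2$ norm is thus at most $\beta\sigma e^\ell$. By Cauchy–Schwarz, coupling failures change the expected average loss by $O(\beta b_\sigma)$.

Finally, the expectation of $F$ under the target is at most $\Phi(y,\beta)\le\mathcal M(y,\beta)+\beta b_\sigma$. This covers the padding and proves the first property. ∎
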